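\documentclass[reqno,11pt]{amsart}
\usepackage{mathrsfs}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[An exact stability criterion for JS-queue networks]
{An exact stability criterion for join-the-shortest-queue networks
with autonomous service and stationary ergodic input and output processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives a necessary and sufficient condition for stability of
join-the-shortest-queue networks with any number of stations and
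arbitrary feedback. Service is autonomous, which includes ordinary
exponential service, and arrivals, service epochs and routing decisions
are jointly stationary and ergodic. It is proved that the network is
stable, uniformly in the initial state, if and only if the arrival rate
is less than each of the exit rates obtained by placing infinitely many
customers at a single station. An earlier linear programming criterion
is shown to fail for three stations. For Poisson or suitably mixing
processes the new threshold can be estimated, with high probability, to
within $\varepsilon$ times the total event rate in a number of
simulation steps polynomial in $1/\varepsilon$ and in the number of
stations. Deciding stability exactly is shown to be \#P-hard.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The goal of the paper}
In a join-the-shortest-queue (JS-queue) network a customer, on arrival
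or after a service, is offered a set of stations and enters the one with
the fewest customers. If every customer is served only once, stability
is well understood. In the standard models the rule is stable precisely
when some static division of the traffic is; see Foss and Chernova
\cite{FC}, Foley and McDonald \cite{FM}, Bramson \cite{Br}, and Cruise,
Jonckheere and Shneer \cite{CJS}.

Much less is known for networks with feedback. Kurkova \cite{Ku} solved
a Markovian model with two stations. Abramov \cite[Theorem 5.3]{Ab}
considered load-balanced networks with $m$ identical autonomous servers
and general input and output processes. He stated that, under two side
conditions, such a network is stable if and only if a certain linear
program has value less than one. Dai, Hasenbein and Kim \cite{DHK}
found necessary and sufficient conditions, with general interarrival and
service time distributions, in two cases: two stations, and homogeneous
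feedback. They also showed by examples that with more than two stations
stability can depend on the distributions and on the way ties are
broken. As far as we know, no correct criterion has been available for
general feedback and $m\ge3$, even in the Markovian case.

The goal of this paper is to give such a criterion for the autonomous
service mechanism of \cite{Ab}. We allow unequal servers and arbitrary
sets of stations. Arrivals, service epochs, routing and tie-breaking are
assumed jointly stationary and ergodic, and may otherwise depend on one
another in any way. Let $\lambda$ be the total external arrival rate.
Let $\Theta_j$ be the long-run rate at which customers leave the network
when station $j$ initially holds infinitely many customers and the other
stations are empty. The main result, Theorem \ref{main}, is that
\begin{equation}\label{crit}
\text{\emph{the network is stable if and only if}}\quad
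\lambda<\Theta:=\min_{1\le j\le m}\Theta_j ,
\end{equation}
and that the population always grows at the exact rate
$(\lambda-\Theta)^+$. Stability is understood here uniformly in the
initial state (Definition \ref{def}), and no side condition is needed
for the case $\lambda=\Theta$. Under a coupling condition, which holds
for open networks with exponential servers, $\lambda<\Theta$ is also
equivalent to stability in the sense of \cite{Ab} and to finite-time
coupling with a unique stationary regime (Theorem \ref{coupling}). In
particular, it is the criterion of positive recurrence for all open
Markovian JS-queue networks. Ordinary servers with non-exponential
service times, which \cite{DHK} allows in its two cases, are not treated
here.

\subsection{Motivation}
A linear program is attractive because it can be solved. However, the
program of \cite{Ab} describes the best static division of the traffic,
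and the shortest-queue rule does not see the load that a customer will
create after its next service. Proposition \ref{counter} gives a
Markovian network from the class of \cite{Ab} that is unstable although
the program has value $5/6$. More generally, we prove that deciding
stability of a Markovian JS-queue network is \#P-hard (Theorem
\ref{hard}). So, unless $\mathrm P=\mathrm{NP}$, no linear program
constructible in polynomial time decides it.

Nevertheless, \eqref{crit} can be tested. Suppose that the governing
processes are Poisson, or satisfy the mixing condition of Section 6, and
let $r$ be their total rate. Theorem \ref{approx} shows that $n$ events
determine $\Theta/r$, with high probability, up to an error of order
$m^2\sqrt{\log n/n}$. In the Poisson case the constant is absolute. The
bound is therefore uniform in the rates, even though some stations of a
saturated network may be critical or overloaded. By contrast, stability
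of general constrained random walks is undecidable (Gamarnik \cite{Ga}).
Other simulation approaches to stability are due to Leahu, Mandjes and
Oprescu \cite{LMO} and to Mandjes, Patch and Walton \cite{MPW}.

The paper \cite{Ab} assumes only laws of large numbers. These do not
give stability in distribution even for one queue (Remark \ref{lln}).
What can be obtained under such assumptions is a necessary and
sufficient condition for sublinear growth, which is Theorem \ref{rate}.

Several of our tools are classical. The backward construction is that of
Loynes \cite{Lo}, and minimal and maximal stationary regimes are
familiar from multiserver queues \cite{BFL}. Monotonicity of
shortest-queue routing has been used in perfect simulation \cite{VV},
and the passage from monotonicity to contraction is due to Crandall and
Tartar \cite{CT}. The saturation rule of Baccelli and Foss \cite{BF}
saturates the external input of a monotone separable network, and we
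borrow its comparison with a single queue over long blocks. Making some
of the queues infinite is the idea behind induced chains \cite{FMM} and
behind the criteria of Szpankowski \cite{Sz} and of Borst, Jonckheere
and Leskel\"a \cite{BJL} for coupled parallel queues. The new points are
the reduction of the JS-queue problem to the exit rates of $m$ networks
with one saturated station, and the uniform estimate of these rates.

\subsection{Organization of the paper}
Section 2 contains the model and the definitions. Section 3 compares
sample paths and derives the criterion for sublinear growth. The main
theorem is proved in Section 4. Section 5 evaluates $\Theta$ in two
special cases and gives the counterexample to the linear programming
criterion. Section 6 is devoted to the computation of $\Theta$, and
Section 7 to concluding remarks.

\section{Description of the model and definitions of stability}

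\subsection{The model}
The network is specified as follows.

\smallskip
$\bullet$ The set of stations is $J=\{1,\ldots,m\}$. A state is a vector
$x=(x^{(1)},\ldots,x^{(m)})$ of queue lengths in $\XX=\mathbb Z_+^m$, or
in the compact space $\overline\XX=(\mathbb Z_+\cup\{\infty\})^m$, where
$\infty\pm1=\infty$. Vectors are ordered coordinatewise, $|x|$ is the sum
of the coordinates, $\ee_j$ is the $j$th unit vector, and $\ee_0=0$. For
$U\subset J$ the state $\infty_U$ equals $\infty$ on $U$ and $0$
elsewhere. We write $\infty_j$ for $\infty_{\{j\}}$.

\smallskip
$\bullet$ A \emph{list} $w$ is a sequence of distinct stations, possibly
empty. A \emph{type} is a pair $\alpha=(i,w)$ with $i\in J\cup\{0\}$,
where $w\ne\varnothing$ if $i=0$. Types with $i=0$ describe external
arrivals, and types with $i\in J$ describe service epochs of station $i$.

\smallskip
$\bullet$ The type $\alpha=(i,w)$ is \emph{effective} at $x$ if $i=0$ or
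$x^{(i)}>0$. If it is not effective, put $T_\alpha x=x$. If it is, let
$u=x-\ee_i$. For $w=\varnothing$ put $T_\alpha x=u$; this is an
\emph{exit}. For $w\neq\varnothing$ put $T_\alpha x=u+\ee_k$, where $k$ is
the first station of $w$ at which $\min_{l\in w}u^{(l)}$ is attained.

\smallskip
$\bullet$ The \emph{governing process} is a locally finite set of
distinct epochs on the real line, each carrying a type. At an epoch of
type $\alpha$ the state $x$ is replaced by $T_\alpha x$. Service is thus
autonomous: the service epochs are given in advance, and those that find
an empty queue are lost. The number of all epochs in $(s,t]$ is
$N(s,t]$, and the number of arrival epochs is $A(s,t]$.

\smallskip
$\bullet$ For the network started in state $x$ at time $a$, let
$Q_a(t;x)$ be the right-continuous state at time $t\ge a$. Let
$D_\alpha(a,t;x)$ be the number of effective epochs of type $\alpha$ in
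$(a,t]$, and $L(a,t;x)=\sum_{i\in J}D_{(i,\varnothing)}(a,t;x)$ the
number of exits. For $x\in\XX$,
\begin{equation}\label{mass}
|Q_a(t;x)|=|x|+A(a,t]-L(a,t;x).
\end{equation}

\smallskip
$\bullet$ Everywhere except in Section 3, the governing process is a
stationary ergodic marked point process with intensity
$r\in(0,\infty)$. The intensity of arrivals is $\lambda$, and that of the
service epochs of station $j$ is $\mu_j$.

\smallskip
We speak of \emph{independent routing} if the lists at the service epochs
of each station $i$ are drawn from a distribution $(p_{i,w})$,
independently of each other and of everything else. Attaching such
decisions to the served customers instead of the epochs does not change
the law of the queue lengths. The network is \emph{Markovian} if the
epochs of the different types form independent Poisson processes.

The load-balanced network of \cite{Ab} has independent routing and
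$\mu_j\equiv\mu$. Each of its lists is empty, or a single station
(dedicated traffic), or a uniformly random ordering of $J$ (opportunistic
traffic). Our $\lambda$ is $\lambda+\lambda'$ in the notation of
\cite{Ab}.

\subsection{Definitions of stability}

\begin{defn}\label{def}
The network is \emph{stable} if there is a bounded set
$\mathscr S\subset\XX$ such that
\[
\inf_{x\in\XX}\ \limsup_{a\to-\infty}\PP\{Q_a(0;x)\in\mathscr S\}>0 .
\]
It is \emph{stable from the empty state} if there is $K<\infty$ such that
$\limsup_{a\to-\infty}\PP\{Q_a^{(j)}(0;0)\le K\}>0$ for every $j\in J$.
\end{defn}

The second notion is the one used in \cite{Ab}. We shall see that the
two can differ only when $\lambda=\Theta$. They do differ for a single
queue in which arrivals and exit epochs alternate, since such a queue
never loses a large initial backlog.

\begin{defn}
A \emph{regime} is an $\overline\XX$-valued process $Y(t)$,
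$t\in\mathbb R$, which is a shift-covariant function of the governing
process and almost surely satisfies $Y(t)=Q_s(t;Y(s))$ for all $s\le t$.
It is \emph{finite} if its values are almost surely in $\XX$.
\end{defn}

In particular, every regime is stationary.

\section{Sample-path comparison of networks}

In this section one realization of the governing process is fixed.

\begin{prop}\label{comp}
\textup{(a)} The map $T_\alpha$ and the indicator that $\alpha$ is
effective are nondecreasing and continuous on $\overline\XX$. Hence so
are $Q_a(t;\cdot)$, $D_\alpha(a,t;\cdot)$ and $L(a,t;\cdot)$.

\textup{(b)} For $x,y\in\XX$ we have
$|(T_\alpha x-T_\alpha y)^+|\le|(x-y)^+|$.

\textup{(c)} During the first $n$ epochs, the paths started from
$2n\ee_j$ and from $\infty_j$ have the same effective epochs, and their
coordinates other than the $j$th agree.
\end{prop}

\begin{proof}
(a) The assertion about the indicator is clear. Let $x\le y$ and
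$\alpha=(i,w)$. If $\alpha$ is effective at neither state, there is
nothing to prove. If it is effective only at $y$, then
$T_\alpha x=x\le y-\ee_i\le T_\alpha y$. If it is effective at both, put
$u=x-\ee_i\le v=y-\ee_i$. This settles the case $w=\varnothing$.
Otherwise let $k$ be the station chosen at $u$. If $u^{(k)}<v^{(k)}$,
then $u+\ee_k\le v$. If $u^{(k)}=v^{(k)}$, then
$v^{(l)}\ge u^{(l)}\ge v^{(k)}$ for every $l\in w$, and the last
inequality is strict when $l$ precedes $k$. So $k$ is chosen at $v$ as
well. In both cases $T_\alpha x\le T_\alpha y$.

For continuity, suppose first that some station of $w$ has a finite queue
at $u$. Then the chosen station is the same throughout a neighbourhood of
$u$. If there is no such station, the customer is added to a coordinate
that tends to infinity, and the choice does not affect the limit.

(b) The difference
$|T_\alpha x|-|x|=\one_{\{i=0\}}-\one_{\{w=\varnothing,\,x^{(i)}>0\}}$
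is nonincreasing in $x$. With $z=x\vee y$, part (a) gives
\[
|(T_\alpha x-T_\alpha y)^+|\le|T_\alpha z|-|T_\alpha y|\le|z|-|y|=|(x-y)^+|.
\]

(c) Consider the $s$th epoch, $s\le n$, of the path from $2n\ee_j$. After
the removal of a served customer, if any, queue $j$ has length at least
$2n-s\ge s$, and every other queue has length at most $s-1$. So station
$j$ is never empty, and it is chosen only from the list $(j)$. The same
is true of the path from $\infty_j$, and the claim follows by induction
on $s$.
\end{proof}

This is already enough for a criterion under laws of large numbers. Put
\[
\underline\Theta=\min_{j\in J}\ \inf_{0<c<1}\ \liminf_{t\to\infty}
\frac{L(ct,t;\infty_j)}{(1-c)t}.
\]

\begin{thm}\label{rate}
Suppose that $A(0,t]/t\to\lambda$ and $N(0,t]/t\to r<\infty$ as
$t\to\infty$, and let $x\in\XX$. Then $|Q_0(t;x)|/t\to0$ if and only if
$\lambda\le\underline\Theta$.
\end{thm}

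\begin{proof}
By Proposition \ref{comp}(a) and \eqref{mass},
\[
L(ct,t;\infty_j)\ge L(ct,t;0)=A(ct,t]-|Q_{ct}(t;0)|\ge A(ct,t]-|Q_0(t;x)|,
\]
which proves necessity.

Now let $\lambda\le\underline\Theta$ and fix $c\in(0,1)$. Put
$t_n=c^{-n}$, $Z_n=|Q_0(t_n;x)|$ and $N_n=N(t_n,t_{n+1}]$. If
$Z_n\ge2mN_n$, then $Q_0(t_n;x)\ge2N_n\ee_j$ for some $j$, and
Proposition \ref{comp}(a),(c) gives
\[
Z_{n+1}\le Z_n+A(t_n,t_{n+1}]-\min_jL(t_n,t_{n+1};\infty_j)
\le Z_n+o(t_{n+1}).
\]
Otherwise $Z_{n+1}\le(2m+1)N_n$. Hence
\[
\frac{Z_{n+1}}{t_{n+1}}\le
\max\Big\{c\,\frac{Z_n}{t_n},\ (2m+1)r(1-c)\Big\}+o(1).
\]
It follows that $Z_n/t_n$ is bounded and that its upper limit is at most
$(2m+1)r(1-c)$. On $[t_n,t_{n+1}]$ we have $|Q_0(t;x)|\le Z_n+N_n$, so
\[
\limsup_{t\to\infty}|Q_0(t;x)|/t\le(2m+1+c^{-1})\,r(1-c).
\]
It remains to let $c\uparrow1$.
\end{proof}

\begin{rem}\label{lln}
These hypotheses do not yield stability in distribution, even when
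$\lambda<\underline\Theta$. Take $m=1$ and let $S$ be uniform on $[0,1]$.
In the interval $(S+n^2,S+(n+1)^2)$, $n\ge1$, place $2n$ arrivals within
the first $1/n$ units of time and $4n$ exit epochs within the last $1/n$
units. Then $\lambda=1$ and $\underline\Theta=2$. Between the two bursts
the queue has length $2n$, so $Q_0(t;0)\to\infty$ in probability.
\end{rem}

\section{Stability of JS-queue networks}

From now on the governing process is stationary and ergodic. Let
$U\subset J$. For $a'<a$ we have $Q_{a'}(a;\infty_U)\ge\infty_U$. By
Proposition \ref{comp}(a), the limit
\[
M_U(t)=\lim_{a\to-\infty}Q_a(t;\infty_U)
\]
is therefore monotone, and by continuity it is a regime. The set $I(U)$
of its infinite coordinates does not depend on $t$, so by ergodicity it
is deterministic. We write $M=M_\varnothing$. Clearly the network is
stable from the empty state if and only if $M$ is finite.

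The effective epochs of type $\alpha$ in the regime $M_U$ form a
stationary ergodic point process. Denote its intensity by $d_\alpha(U)$,
and put
\[
d^{(k)}(U)=\sum_wd_{(k,w)}(U),\qquad
\Theta(U)=\sum_{i\in J}d_{(i,\varnothing)}(U),
\]
\[
\Theta_j=\Theta(\{j\}),\qquad \Theta=\min_{j\in J}\Theta_j .
\]
For $W\subset J$ and $\alpha=(i,w)$ put
$c_\alpha(W)=\one_{\{w\cap W\ne\varnothing\}}-\one_{\{i\in W\}}$.

\begin{prop}\label{sat}
\textup{(a)} If $U\subset U'$, then $M_U\le M_{U'}$. If also
$U'\subset I(U)$, then $M_U=M_{U'}$.

\textup{(b)} Almost surely, for all $\alpha$ and all $c\in[0,1)$,
\[
\lim_{t\to\infty}D_\alpha(ct,t;\infty_U)/t=(1-c)\,d_\alpha(U).
\]

\textup{(c)} If $k\in I(U)$, then $d^{(k)}(U)=\mu_k$. Otherwise
$d^{(k)}(U)$ equals the rate at which customers join station $k$ in the
regime $M_U$.

\textup{(d)} For every $W\subset J\setminus U$,
\begin{equation}\label{bal}
\sum_\alpha c_\alpha(W)\,d_\alpha(U)\ge0,
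\end{equation}
and equality holds for $W=J\setminus I(U)$.
\end{prop}

By (b), $\Theta_j$ is the exit rate described in the introduction, and
$\underline\Theta=\Theta$ almost surely.

\begin{proof}
(a) The first claim is monotonicity. If $U'\subset I(U)$, then
$M_U(t)=Q_a(t;M_U(a))\ge Q_a(t;\infty_{U'})$ for all $a\le t$.

(b) We have $D_\alpha(ct,t;\infty_U)\le D_\alpha(ct,t;M_U(ct))$, so the
upper bound follows from the ergodic theorem. Call an epoch $s$ of type
$\alpha$ \emph{$b$-effective} if it is effective for the path started from
$\infty_U$ at time $s-b$. These epochs form a stationary ergodic point
process. As $b\uparrow\infty$ it increases to the process of effective
epochs of type $\alpha$ in $M_U$, so its intensity tends to
$d_\alpha(U)$. Every $b$-effective epoch in $(ct+b,t]$ is counted by
$D_\alpha(ct,t;\infty_U)$. The lower bound follows on letting
$t\to\infty$ and then $b\to\infty$ along the integers.

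(c) If $k\in I(U)$, all service epochs of $k$ are effective. Otherwise
the difference of the two rates is the almost sure limit of
$(M_U^{(k)}(t)-M_U^{(k)}(0))/t$. This ratio tends to zero in probability
by stationarity.

(d) An effective epoch of type $\alpha$ adds at most $c_\alpha(W)$ to the
population of $W$. Hence
\[
0\le\sum_{k\in W}Q_0^{(k)}(t;\infty_U)
\le\sum_\alpha c_\alpha(W)D_\alpha(0,t;\infty_U),
\]
and \eqref{bal} follows from (b). Let $W=J\setminus I(U)$. In the regime
$M_U$ every customer whose list meets $W$ joins a station of $W$, so
equality is obtained by summing (c) over $k\in W$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Let the governing process be stationary and ergodic with finite
intensity.

\textup{(a)} For every $x\in\XX$, almost surely
$|Q_0(t;x)|/t\to(\lambda-\Theta)^+$. If $\lambda>\Theta$, the network is
not stable from the empty state.

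\textup{(b)} The network is stable if and only if $\lambda<\Theta$.

\textup{(c)} If $\lambda<\Theta$, there is a finite regime
$\overline M\ge M$ such that for every $x\in\XX$, almost surely,
$M(t)\le Q_0(t;x)\le\overline M(t)$ for all sufficiently large $t$.
\end{thm}

\begin{proof}
\emph{Step 1: the growth rate.} Proposition \ref{sat}(a) gives
$\Theta(\varnothing)\le\Theta$. Inequality \eqref{bal} with
$U=\varnothing$ and $W=J$ reads $\Theta(\varnothing)\le\lambda$, and it
is an equality if $M$ is finite. If $M$ is not finite, choose
$j\in I(\varnothing)$. Then $M=M_{\{j\}}$, so
$\Theta(\varnothing)=\Theta_j\ge\Theta$. Thus
\begin{equation}\label{min}
\Theta(\varnothing)=\min\{\lambda,\Theta\},\qquad\text{and}\qquad
\Theta(\varnothing)=\lambda\ \text{ if $M$ is finite}.
\end{equation}
By \eqref{mass} and Proposition \ref{sat}(b),
$|Q_0(t;0)|/t\to\lambda-\Theta(\varnothing)$. Also
$0\le|Q_0(t;x)|-|Q_0(t;0)|\le|x|$ by Proposition \ref{comp}. This
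proves (a).

\emph{Step 2: necessity.} Let $\lambda\ge\Theta$. If $M$ is not finite,
then $|Q_a(0;0)|\to\infty$ and the network is not stable. If $M$ is
finite, then \eqref{min} gives $\Theta_j=\lambda=\Theta(\varnothing)$ for
some $j$. Every exit of $M$ is an exit of $M_{\{j\}}$, and the two exit
processes have the same intensity. They therefore coincide almost surely.
For every integer $K\ge0$,
\[
L(0,t;K\ee_j)\le L(0,t;M_{\{j\}}(0))=L(0,t;M(0))\le|M(0)|+A(0,t].
\]
By \eqref{mass}, $|Q_0(t;K\ee_j)|\ge K-|M(0)|$ for all $t\ge0$. Hence
$\sup_t\PP\{Q_0(t;K\ee_j)\in\mathscr S\}\to0$ as $K\to\infty$, for every
bounded $\mathscr S$. Since $Q_{-t}(0;x)$ has the law of $Q_0(t;x)$, the
network is not stable.

\emph{Step 3: sufficiency.} Let $\lambda<\Theta$. By Proposition
\ref{sat}(b) and Fatou's lemma, $\EE\min_jL(0,b;\infty_j)>\lambda b$ for
some $b>0$. By monotone convergence there is an integer $K\ge1$ such that
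the stationary ergodic integrable process
\[
\zeta(s)=A(s,s+b]-\min_jL(s,s+b;K\ee_j)
\]
has negative mean. Fix $x\in\XX$ and $a\le t$, and put $Z(s)=|Q_a(s;x)|$.
If $Z(s)\ge mK$, then $Q_a(s;x)\ge K\ee_j$ for some $j$, and so
\begin{equation}\label{drift}
Z(s+b)-Z(s)\le\zeta(s).
\end{equation}
Suppose that $Z(t)\ge mK$, and let $\sigma\ge a$ be the earliest time
such that $Z\ge mK$ on $[\sigma,t]$. The jumps of $Z$ have size one, so
either $\sigma=a$ or $Z(\sigma)=mK$. Integration of \eqref{drift} over
$[\sigma,t]$ gives
\[
\int_t^{t+b}Z(s)\,ds-\int_\sigma^{\sigma+b}Z(s)\,ds\le\int_\sigma^t\zeta(s)\,ds .
\]
Therefore $Z(t)\le Z(\sigma)+R(\sigma,t)$, where
\[
R(s,t)=N(s,s+b]+N(t,t+b]+\frac1b\int_s^t\zeta(u)\,du .
\]
Since $R(t,t)\ge0$, we obtain, whether or not $Z(t)\ge mK$,
\begin{equation}\label{bound}
|Q_a(t;x)|\le\max\Big\{|x|+R(a,t),\ mK+\sup_{s\le t}R(s,t)\Big\}.
\end{equation}
By the ergodic theorem, $R(s,t)/|s|\to\EE\zeta(0)/b<0$ as $s\to-\infty$,
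almost surely for all $t$. So the first term in the maximum tends to
$-\infty$ with $a$. The second is finite and does not depend on $x$ or
$a$. The stationary process defined coordinatewise by
\[
\overline M(t)=\sup_{x\in\XX}\ \limsup_{a\to-\infty}Q_a(t;x)
\]
is thus finite, and $M\le\overline M$. All these quantities are integers,
so for each $x$ and $t$
\begin{equation}\label{sand}
M(t)\le Q_a(t;x)\le\overline M(t)\quad\text{for all sufficiently negative }a.
\end{equation}
Consequently
$\liminf_{a\to-\infty}\PP\{|Q_a(0;x)|\le K'\}\ge\PP\{|\overline M(0)|\le K'\}$
for all $x$ and $K'$. This completes the proof of (b).

\emph{Step 4: $\overline M$ is a regime.} Let $s\le t$. By \eqref{sand}
at time $s$ and monotonicity, $\overline M(t)\le Q_s(t;\overline M(s))$.
Together with Proposition \ref{comp}(b) this gives
\[
|\overline M(t)|-|M(t)|\le|Q_s(t;\overline M(s))|-|M(t)|
\le|\overline M(s)|-|M(s)|.
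\]
The process $|\overline M|-|M|$ is stationary and nonincreasing, so it is
almost surely constant in time. Both inequalities are then equalities,
and $\overline M(t)=Q_s(t;\overline M(s))$.

It follows that the events $\{M(t)\le Q_0(t;x)\le\overline M(t)\}$
increase with $t$. Their probabilities tend to one by stationarity and
\eqref{sand}. This proves (c).
\end{proof}

Let $\mathscr F_0$ be the $\sigma$-field generated by the governing
process on $(-\infty,0]$. The next theorem assumes that an additional
customer always has a chance to disappear: for all $x\in\XX$ and
$j\in J$,
\begin{equation}\label{C}
\PP\{Q_0(t;x+\ee_j)=Q_0(t;x)\text{ for some }t\mid\mathscr F_0\}>0
\quad\text{a.s.}
\end{equation}

\begin{thm}\label{coupling}
Assume \eqref{C} in addition to the hypotheses of Theorem \ref{main}.
Then the following are equivalent:

\textup{(i)} $\lambda<\Theta$;

\textup{(ii)} $M$ is finite, and for every $x\in\XX$, almost surely,
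$Q_0(t;x)=M(t)$ for all sufficiently large $t$;

\textup{(iii)} the network is stable from the empty state.

\noindent If they hold, $M$ is the only finite regime.
\end{thm}

\begin{proof}
Suppose that $M$ is finite. Let $Y\ge M$ be a regime such that $Y(0)$ is
$\mathscr F_0$-measurable and $\PP\{Y(0)\ne M(0)\}>0$. For some $x$ and
$j$, the event $\{M(0)=x,\ Y(0)\ge x+\ee_j\}$ has positive probability.
By \eqref{C} and \eqref{mass}, with positive probability there is $t$
such that
\begin{equation}\label{extra}
L(0,t;Y(0))\ge L(0,t;x+\ee_j)=L(0,t;M(0))+1.
\end{equation}

Assume (iii) and take $Y=M_{\{k\}}$, for any $k\in J$. By \eqref{extra},
the stationary process of those exits of $Y$ that are not exits of $M$
has positive intensity. Thus $\Theta_k>\Theta(\varnothing)=\lambda$,
which is (i).

Assume (i). For $Y=\overline M$, relation \eqref{extra} would contradict
the constancy of $|\overline M|-|M|$ found in Step 4. Hence
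$\overline M=M$, and (ii) follows from Theorem \ref{main}(c).

Finally, (ii) clearly implies (iii). It also implies, for any finite
regime $Y$, that $\PP\{Y(0)\ne M(0)\}=\PP\{Y(t)\ne M(t)\}\to0$.
\end{proof}

Call the network \emph{open} if every state of $\XX$ can be taken to $0$
by a finite sequence of service types of positive intensity.

\begin{cor}\label{exp}
Let the network be open and the arrivals stationary and ergodic. Suppose
that the service epochs of the different types are Poisson processes,
independent of each other and of the arrivals. Then the conclusions of
Theorem \ref{coupling} hold. In particular, an open Markovian network is
positive recurrent, on the states accessible from $0$, if and only if
$\lambda<\Theta$.
\end{cor}

\begin{proof}
Condition on $\mathscr F_0$ and on all the arrivals. Some interval
$(0,t]$ contains no arrival. With positive conditional probability its
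service epochs form a sequence that empties $x+\ee_j$, and hence also
$x$. This proves \eqref{C}. In the Markovian case the states accessible
from $0$ form an irreducible class, so positive recurrence is equivalent
to finiteness of $M$.
\end{proof}

By the lack of memory of the exponential distribution, Corollary
\ref{exp} applies equally to ordinary servers with exponential service
times.

\section{Load-balanced networks and linear programming}

We first evaluate $\Theta$ for two stations and for feedback that does
not depend on the station. This gives counterparts of the criteria of
\cite{Ku} and \cite{DHK} for stationary ergodic arrival and service
epochs. Let $\lambda[W]$ be the intensity of the arrivals whose list
meets $W$. Under independent routing put
$p_i[W]=\sum_{w\cap W\ne\varnothing}p_{i,w}$.

\begin{prop}\label{explicit}
Assume independent routing.

\textup{(a)} If $m=2$ and $J=\{j,k\}$, then
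\[
\Theta_j=\mu_jp_{j,\varnothing}+p_{k,\varnothing}
\min\Big\{\mu_k,\ \frac{\lambda[\{k\}]+\mu_jp_j[\{k\}]}{1-p_k[\{k\}]}\Big\},
\]
where the second term is zero if $p_{k,\varnothing}=0$.

\textup{(b)} If $p_{i,w}=p_w$ for all $i$, and $p_\varnothing>0$, then,
with $p[W]=p_i[W]$,
\[
\Theta=p_\varnothing\min_{W\subsetneq J}
\frac{\lambda[W]+\sum_{k\notin W}\mu_k}{1-p[W]} .
\]
\end{prop}

\begin{proof}
Write $d^{(i)}=d^{(i)}(\{j\})$. The state just before a service epoch is
independent of the list drawn there, so
$d_{(i,w)}(\{j\})=d^{(i)}p_{i,w}$. For $W\subset J\setminus\{j\}$,
inequality \eqref{bal} becomes
\begin{equation}\label{bal2}
\sum_{k\in W}d^{(k)}\le\lambda[W]+\sum_{i\in J}d^{(i)}p_i[W].
\end{equation}
In case (a), $d^{(j)}=\mu_j$ and $d^{(k)}\le\mu_k$. By Proposition
\ref{sat}(c),(d), either $d^{(k)}=\mu_k$ or \eqref{bal2} is an equality
for $W=\{k\}$. This gives the formula.

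In case (b), let $d=\sum_id^{(i)}$, so that $\Theta_j=p_\varnothing d$.
By \eqref{bal2}, $d\le\lambda[W]+d\,p[W]+\sum_{k\notin W}\mu_k$ whenever
$j\notin W$, with equality for $W=J\setminus I(\{j\})$. It remains to
solve for $d$ and minimize over $j$.
\end{proof}

Consider now the load-balanced network of \cite{Ab}. Let $\lambda_j$ be
the rate of dedicated arrivals at $j$. Let $p_{i,j}$ and $p_{i,sh}$ be
the probabilities of moving from $i$ to $j$ and from $i$ to the shortest
queue. The linear program of \cite[Theorem 5.3]{Ab} minimizes
$\max_jx_j$ subject to
\begin{equation}\label{LP}
\begin{aligned}
\lambda_j+\mu\sum_ix_ip_{i,j}&\le\mu x_j\qquad(j\in J),\\
\lambda+\mu\sum_{i,j}x_ip_{i,j}&=\mu\sum_jx_j(1-p_{j,sh}).
\end{aligned}
\end{equation}
The side conditions of that theorem require two net-input processes to
leave every bounded set in probability. The first is the external and
internal dedicated input, less the service epochs, at the station with
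the largest dedicated load. The second is all external and internal
input, less all service epochs. The following example is in the spirit
of those in \cite{DHK}.

\begin{prop}\label{counter}
There is a Markovian load-balanced network with three stations that
satisfies both side conditions, for which \eqref{LP} has value $5/6$, and
which is not stable from the empty state. Its population grows at rate
$1/6$.
\end{prop}

\begin{proof}
Let $\mu=1$. Opportunistic customers arrive at rate $1$, and dedicated
customers arrive at station 3 at rate $2/3$, so $\lambda=5/3$. Customers
served at station 1 move to station 3. Those served at stations 2 and 3
leave. The constraints \eqref{LP} are
\[
x_1\ge0,\qquad x_2\ge0,\qquad \tfrac23+x_1\le x_3,\qquad x_2+x_3=\tfrac53 .
\]
The value is $5/6$, attained at $(1/6,5/6,5/6)$.

In the regime $M_{\{3\}}$ stations 1 and 2 are symmetric, so
$d^{(1)}(\{3\})=d^{(2)}(\{3\})$. By \eqref{bal} with $W=\{1,2\}$, this
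common value is at most $1/2$. Proposition \ref{sat}(c) shows that
$I(\{3\})=\{3\}$, and then the value is exactly $1/2$ by Proposition
\ref{sat}(d). Thus $\Theta_3=1/2+1<\lambda$, and $M$ is not finite by
\eqref{min}. Since $M\le M_{\{3\}}$, we get $I(\varnothing)=\{3\}$ and
$M=M_{\{3\}}$. Hence $\Theta=3/2$, and the growth rate is $1/6$.

By Proposition \ref{sat}(b), the two net-input processes have the nonzero
drifts $2/3+1/2-1$ and $5/3+1/2-3$. So the side conditions hold.
\end{proof}

\section{Computation of the threshold}

\subsection{Approximation}
Let $\PP^0$ be the Palm probability of the governing process. Let
$\xi_s$, $s\in\mathbb Z$, be the types of the successive epochs, with
$\xi_0$ at the origin. This sequence is stationary under $\PP^0$.

We say that it has \emph{memory at most} $\tau$, where $\tau\ge1$, if the
following holds for all $1\le u\le n$. Take two values of
$(\xi_1,\ldots,\xi_u)$ of positive probability that differ only in the
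last place. Then the two conditional laws of $(\xi_u,\ldots,\xi_n)$ can be
coupled so that the mean number of places of disagreement is at most
$\tau$. This is a coupling condition of the kind introduced by Marton;
see \cite{Pa}. Markovian networks have $\tau=1$. If $(\xi_s)$ is a
function of a finite irreducible aperiodic Markov chain, a coupling of
that chain gives a finite $\tau$.

Let $L_{j,n}$ be the number of exits when $T_{\xi_1},\ldots,T_{\xi_n}$
are applied in turn to $\infty_j$.

\begin{thm}\label{approx}
Let the governing process be stationary and ergodic, with memory at most
$\tau$. Let $n\ge3$ and $\varepsilon_n=\tau\sqrt{\log n/n}$. Then for
every $j\in J$,
\begin{equation}\label{bias}
0\le\frac{\Theta_j}r-\frac{\EE^0L_{j,n}}n\le3m(m-1)\varepsilon_n ,
\end{equation}
and
\begin{equation}\label{dev}
\PP^0\Big\{\Big|\frac\Theta r-\min_j\frac{L_{j,n}}n\Big|>3m^2\varepsilon_n\Big\}
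\le\frac{2m}{n^2}.
\end{equation}
\end{thm}

\begin{proof}
The idea is to divide the stations at each step into short and long ones,
using a gap between the mean queue lengths. The long queues lose almost
no service epochs. The short queues grow slowly, and comparison with
\eqref{bal} then shows that their exit rate is close to its limit.

\emph{Step 1: monotonicity.} Fix $j$. Put $X_0=\infty_j$,
$X_{s+1}=T_{\xi_{s+1}}X_s$, and
\[
q_k(s)=\EE^0X_s^{(k)}\quad(k\ne j),\qquad
f_\alpha(s)=\PP^0\{\xi_{s+1}=\alpha,\ \alpha\text{ is effective at }X_s\}.
\]
The pair $(X_s,\xi_{s+1})$ has the law of
$(T_{\xi_{-1}}\cdots T_{\xi_{-s}}\infty_j,\ \xi_0)$, and the first
component of the latter increases to $M_{\{j\}}(0-)$. So $q_k$ starts at
zero and has increments in $[0,1]$. Moreover, by the definition of Palm
probability, $f_\alpha(s)$ increases to $f_\alpha=d_\alpha(\{j\})/r$. With
$\delta_\alpha(s)=f_\alpha-f_\alpha(s)\ge0$, we have
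\begin{equation}\label{deficit}
\frac{n\Theta_j}r-\EE^0L_{j,n}
=\sum_{s=0}^{n-1}\sum_{i\in J}\delta_{(i,\varnothing)}(s)\ge0 .
\end{equation}

\emph{Step 2: concentration.} Suppose that a function
$F(\xi_1,\ldots,\xi_s)$, $s\le n$, changes by at most $\kappa$ when one
argument is changed. By the memory condition, each difference of its Doob
martingale lies, conditionally on the past, in an interval of length
$\kappa\tau$. The Azuma--Hoeffding inequality \cite{Mc} gives
\begin{equation}\label{AH}
\PP^0\{F-\EE^0F\ge v\}\le\exp\{-2v^2/(n\kappa^2\tau^2)\},\qquad v>0,
\end{equation}
and the same bound holds for $-F$.

To find $\kappa$, replace $\infty_j$ by $2n\ee_j$, as Proposition
\ref{comp}(c) allows. For any two types and any finite state $z$ we have
$|(T_\alpha z-T_{\alpha'}z)^+|\le2$. By Proposition \ref{comp}(b), this
bound persists under the subsequent maps. A change of one type therefore
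changes each queue length, and also the total population, by at most $2$.
By \eqref{mass} it changes the number of exits by at most $3$. So
$\kappa=2$ for $X_s^{(k)}$, $k\ne j$, and $\kappa=3$ for $L_{j,n}$.

\emph{Step 3: short and long queues.} Put $h=\tau\sqrt{n\log n}$,
$g=2h+1$ and $\beta=(m-1)/\sqrt n$. Fix $s<n$. One of the $m$ intervals
$[lg,(l+1)g)$, $0\le l\le m-1$, contains none of the $m-1$ numbers
$q_k(s)$. For this $l$ put
\[
W=\{k\ne j:\ q_k(s)<lg\},\qquad
\Delta_s=\sum_{k\in W}\big(q_k(s+1)-q_k(s)\big).
\]
Let $G$ be the event that $X_s^{(k)}<lg+h$ for all $k\in W$ and
$X_s^{(k)}>lg+h+1$ for all $k\notin W$. For $k=j$ the requirement is
automatic. For each other $k$ it fails with probability at most
$n^{-1/2}$, by \eqref{AH} with $\kappa=2$ and $v=h$. Hence
$\PP^0(G^c)\le\beta$.

On $G$, all stations outside $W$ are nonempty. Even after the removal of
one customer, their queues are strictly longer than those in $W$. So on
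$G$ an effective epoch of type $\alpha$ adds exactly $c_\alpha(W)$ to the
population of $W$. Off $G$ it adds at least $c_\alpha(W)-1$. Therefore
$\Delta_s\ge\sum_\alpha c_\alpha(W)f_\alpha(s)-\beta$. On the other hand,
$\sum_\alpha c_\alpha(W)f_\alpha\ge0$ by \eqref{bal}. Subtraction gives
\begin{equation}\label{key}
-\sum_\alpha c_\alpha(W)\,\delta_\alpha(s)\le\Delta_s+\beta .
\end{equation}
There are three kinds of types $\alpha=(i,w)$ in this sum. If $i=0$, then
$\delta_\alpha(s)=0$. If $i\in W$, then
$-c_\alpha(W)\ge\one_{\{w=\varnothing\}}$. If $i\in J\setminus W$, then
$-c_\alpha(W)\ge\one_{\{w=\varnothing\}}-1$ and
\[
\delta_\alpha(s)\le\PP^0\{\xi_{s+1}=\alpha,\ X_s^{(i)}=0\}
\le\PP^0(\{\xi_{s+1}=\alpha\}\cap G^c),
\]
so the $\delta_\alpha(s)$ of the third kind add up to at most $\beta$.
Thus \eqref{key} yields
\begin{equation}\label{key2}
\sum_{i\in J}\delta_{(i,\varnothing)}(s)\le\Delta_s+2\beta .
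\end{equation}

\emph{Step 4: summation.} A station $k$ contributes to $\Delta_s$ only
while $q_k(s)<(m-1)g$. Its increments are in $[0,1]$, so its total
contribution over all $s$ is at most $(m-1)g+1$. By \eqref{deficit},
\eqref{key2} and the inequality $h\ge\sqrt n$,
\[
\frac{n\Theta_j}r-\EE^0L_{j,n}
\le2(m-1)^2h+m(m-1)+2(m-1)\sqrt n\le3m(m-1)h .
\]
This is \eqref{bias}. By \eqref{AH} with $\kappa=3$ and $v=3h$, each
$L_{j,n}$ is within $3h$ of its mean with probability at least
$1-2n^{-2}$. Since $3m(m-1)+3\le3m^2$, we obtain \eqref{dev}.
\end{proof}

\begin{rem}
Suppose that $|\lambda-\Theta|>\varepsilon r$. By \eqref{dev}, stability
can be decided with error probability at most $2m/n^2$ by applying one
sample of $n=O(m^4\tau^2\varepsilon^{-2}\log(2m\tau/\varepsilon))$ types
to each of the $m$ states $\infty_j$.

The dependence on $n$ in \eqref{bias} is optimal up to the logarithm. To
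see this, take the Markovian network with two equally likely types,
$(1,(2))$ and $(2,\varnothing)$, and let $j=1$. Then $\Theta_1/r=1/2$ by
Proposition \ref{explicit}(a). The difference $n/2-\EE^0L_{1,n}$ is the
mean of a reflected simple random walk at time $n$, which has order
$\sqrt n$.
\end{rem}

\subsection{The exact problem}
We now show that the margin $\varepsilon$ cannot be dispensed with.

\begin{thm}\label{hard}
The following problem is \#P-hard under polynomial-time Turing
reductions: given the types of positive intensity of an open Markovian
network, and their rational intensities in binary, decide whether the
network is stable. This remains true if all lists have length at most
two.
\end{thm}

\begin{proof}
Computing the permanent of an $n\times n$ zero-one matrix $B$ is
\#P-hard (Valiant \cite{Va}). Let $R_l=\{k:B_{lk}=1\}$; we may assume
that these sets are nonempty. Let $\Pi$ be the product of their sizes,
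and put $H=\Pi+2$ and $p=1/H$. Choose $k_l$ uniformly from $R_l$,
independently for $l=1,\ldots,n$. Let $\nu$ be the number of distinct
values among $k_1,\ldots,k_n$, and let $F=\EE p^{\nu}$. Then
\[
\Pi H^nF=\sum_{k_1\in R_1,\ldots,k_n\in R_n}H^{n-\nu}
\]
is an integer congruent to $\operatorname{per}B$ modulo $H$, and
$0\le\operatorname{per}B<H$. It is therefore enough to find $F$ with
error at most $1/(3\Pi H^n)$. Put
\[
\eta=\big[6(n+2)(2n+1)\Pi H^n\big]^{-1}.
\]

We use stations $V_1,\ldots,V_n$, $C_1,\ldots,C_{n+1}$ and $Z$. Station
$V_k$ has dedicated arrivals at rate $p$ and serves at rate $1$, and its
customers exit. Further customers, called probes, arrive at $C_1$ at rate
$\eta$. Each $C_l$ serves at rate $1/\eta$, in order of arrival. For
$l\le n$ its list is $(V_k,C_{l+1})$, with $k$ uniform on $R_l$. The list
of $C_{n+1}$ is $(Z)$. Station $Z$ serves at a rate $z>0$, and its
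customers exit. No customer returns to a station, so the network is open.
By Corollary \ref{exp} it is stable if and only if $M$ is finite.

Write $d^{(k)}=d^{(k)}(\varnothing)$. Apply \eqref{bal} to
$W=\{C_1,\ldots,C_l\}$ and to $W=\{C_1,\ldots,C_{n+1},V_k\}$. This gives
$d^{(C_l)}\le\eta$ and $d^{(V_k)}\le p+\eta$. In a Markovian network
$d^{(k)}=\mu_k\PP\{M^{(k)}(0)>0\}$, so
\begin{equation}\label{light}
\PP\{M^{(C_l)}(0)>0\}\le\eta^2,\qquad \PP\{M^{(V_k)}(0)>0\}\le p+\eta<1 .
\end{equation}
Thus only the coordinate $Z$ of $M$ can be infinite. Its input rate
$\gamma=d^{(C_{n+1})}\in[0,\eta]$ does not depend on $z$. By \eqref{bal},
$d^{(Z)}\le\gamma$. Proposition \ref{sat}(c) now shows that the network is
stable for $z>\gamma$ and is not stable for $z<\gamma$.

We claim that
\begin{equation}\label{probe}
|\gamma/\eta-F|\le(n+2)(2n+1)\eta=1/(6\Pi H^n).
\end{equation}
Let $Y_k$ be the stationary $M/M/1$ queue driven only by the dedicated
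arrivals and the service epochs of $V_k$. These queues are independent,
$Y_k\le M^{(V_k)}$, and $\PP\{Y_k(0)>0\}=p$. The ratio $\gamma/\eta$ is
the Palm probability that a probe arriving at time $0$ reaches $Z$. Since
probes are Poisson, the rest of the governing process has its original
law under this probability. Put $u_0=0$, and let $u_l$ be the first
service epoch of $C_l$ after $u_{l-1}$. For $l\le n$, write its list as
$(V_{k_l},C_{l+1})$. The $k_l$ have the law used to define $F$ and are
independent of the past. Also $\EE u_{n+1}=(n+1)\eta$.

Exclude the following three events, the first two of which are bounded by
\eqref{light}:
\begin{itemize}
\item some $C_l$ is nonempty at time $0-$, which has probability at most
$(n+1)\eta^2$;
\item $Y_k(0-)=0<M^{(V_k)}(0-)$ for some $k$, which has probability at
most $n\eta$;
\item the interval $(0,u_{n+1}]$ contains an external arrival or a service
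epoch of some $V_k$, which has probability at most $(2n+1)(n+1)\eta$.
\end{itemize}
Outside these events the probe is alone in the stations $C_l$. Ties favour
$V_{k_l}$, so it passes from $C_l$ to $C_{l+1}$ exactly when
$Y_{k_l}(0-)>0$. The probability that $Y_{k_l}(0-)>0$ for all $l\le n$ is
$F$. Adding the three bounds proves \eqref{probe}.

Given an oracle for stability, bisection in $z$ on $[0,\eta]$ finds
$\gamma/\eta$ with error at most $1/(6\Pi H^n)$. Either answer at
$z=\gamma$ is consistent with the search. The number of queries and the
binary lengths of all rates are polynomial in $n$. By \eqref{probe}, we
obtain $F$ with the required accuracy.
\end{proof}

\section{Concluding remarks}

For autonomous servers and stationary ergodic governing processes, the
stability of a JS-queue network has been reduced to $m$ exit rates. The
dependence on distributions and tie-breaking, first observed in
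\cite{DHK}, enters only through these rates. Under the memory condition
of Section 6 they can be approximated in polynomially many simulation
steps.

Two questions remain. The first concerns ordinary servers with
non-exponential service times. There an additional customer shifts the
later service completions, so Proposition \ref{comp} is not available,
and we make no claim about that model. The second concerns Theorem
\ref{hard}, whose proof uses unequal service rates, lists of two stations
and a fixed order for ties. We do not know whether the exact problem is
still hard for the narrower class of load-balanced networks of \cite{Ab}.

\end{document}
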